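# The Many-Cloven Traveling Salesman: A Bounded Number of Cycle Covers Approximates the Metric ATSP Subtour Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work shows that the subtour elimination relaxation of the metric Asymmetric Traveling Salesman Problem (ATSP) can be solved to any relative accuracy by an average of a bounded number of cycle covers. For every $\alpha\ge1$ and every instance with nonnegative metric costs, we construct $\alpha$ cycle covers whose average satisfies all subtour elimination constraints and costs at most $1+O(\alpha^{-\gamma})$ times the optimum of the relaxation. Here $\gamma>0$ is a small absolute constant, and the bound does not depend on the number $n$ of nodes. Consequently, the feasible points with denominator $\alpha$, not necessarily vertices, determine the integrality gap for all $n$ at once, up to the same factor. The construction is deterministic and runs in time polynomial in $\alpha$ and the input size. It also gives a $(1+O(k^{-\gamma}))$-approximation for the minimum-cost $k$-arc-connected Eulerian spanning multi-subgraph of a digraph. The main idea is to split a fractional solution into few parts whose net flows certify connectivity, since net flows can be rounded along a single tour.

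# 1 Introduction

The integrality gap of the Asymmetric Subtour Elimination Problem (ASEP), the standard relaxation of the ATSP, is not known. For metric costs it is at least 2 [6, 7]. Svensson, Tarnawski and Végh [18] proved that it is bounded, and their constant was reduced in [19] and brought below 15 in [20].

One way to learn about the gap is to restrict attention to solutions with small denominators. Sosso, Bernardelli and Gualandi [17], extending the work of Elliott-Magwood [7], compute the gap of all half-integer vertices for $n\le12$ by writing each as the average of two cycle covers. They observe that a point with denominator $\alpha$ is the average of $\alpha$ cycle covers, and they propose the study of $\alpha\ge3$. The support for this restriction is computational. Vertices can have exponentially large denominators [16], and it is conceivable that every fixed $\alpha$ misses the worst instances by a constant factor as $n$ grows. This leads to the following question:

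*Do $\alpha$ cycle covers approximate the relaxation, with an error that tends to zero with $\alpha$ and is uniform in $n$?*

Equivalently, we ask for a nearly optimal $\alpha$-arc-connected Eulerian multigraph. The undirected counterpart is well understood. Pritchard [16] conjectured a $(1+O(1/k))$-approximation for $k$-edge-connected multi-subgraphs. Karlin, Klein, Oveis Gharan and Zhang [10] obtained $1+O(1/\sqrt k)$, and Hershkowitz, Klein and Zenklusen [9] proved the conjecture. For digraphs with unit costs and no Eulerian requirement, a factor $1+O(1/k)$ is known as well [13].

These results do not balance in-degrees and out-degrees. Balance is the constraint that makes the ATSP hard: without it, two arborescences give a factor 2 for strong connectivity, whereas with it the case $\alpha=1$ is the ATSP itself. Taking $\alpha$ copies of an approximate tour gives a constant factor that does not improve with $\alpha$. Sampling as in [1] gives a factor tending to 1 when $\alpha/\log n\to\infty$. To the best of our knowledge, no bound tending to 1 uniformly in $n$ was known.

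*Our contributions.* We answer the question positively for nonnegative metric costs (Theorem 1). It follows that $\mathrm{poly}(1/\varepsilon)$ cycle covers determine the integrality gap within a factor $1+\varepsilon$, for every $n$ (Corollary 1). We also obtain the approximation algorithm announced above (Corollary 2). The theorem produces feasible points rather than vertices. Its exponent is too small to be of computational use, and it does not determine the value of the gap.

The proof uses one constant-factor tour. Rounding along this tour preserves the *net* flow of a vector across every cut that the tour crosses few times. A feasible point has zero net flow across all cuts, so we first split it into few parts whose net flows do not vanish. We show that this is possible for the near-minimum cuts of any weighted graph, and we then raise the connectivity in rounds.

Several ingredients come from earlier work. Lemma 4 is an algorithmic form of the plank argument of Bang [3] and Ball [2], with phases in the spirit of [5]. Near-minimum cuts are described by polygons in [4] and related to laminar families in [11], and a recent preprint [21] represents them by a constant number of cacti. Lemma 6 is a statement of the latter kind, and we prove the form we need with the layering method of Gyárfás [8]. The shifted bands in Proposition 2 follow [12]. Counting virtual capacity towards connectivity recalls the ghost values of [9].

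*Outline.* Section 2 states the results and presents the rounding step. Section 3 treats laminar families, and Section 4 treats near-minimum cuts. Section 5 proves the main theorem. We close with open questions, and Appendix A contains two deferred proofs.

# 2 Gap problem and rounding

## 2.1 The gap problem

Let $(V,E)$ be the complete digraph on $n\ge3$ nodes. Costs $c\in\mathbb R^E_{\ge0}$ are *metric* if they satisfy the triangle inequality. A *cut* is a nonempty proper subset of $V$. For $w\in\mathbb R^E_{\ge0}$ and $S\subseteq V$, put $\delta(S)=\delta^+(S)\cup\delta^-(S)$ and

$$d_w(S)=w(\delta(S)),\qquad \Delta_w(S)=w(\delta^-(S))-w(\delta^+(S)).$$

The net inflow $\Delta_w$ is additive over disjoint sets, and $w$ is a *circulation* if $\Delta_w\equiv0$. We identify tours and cycle covers with their characteristic vectors.

As in [17], $\mathfrak P^n$ is the polytope of all $x\ge0$ with unit in-degrees and out-degrees and with $x(\delta^+(S))\ge1$ for every cut $S$. Its points with coordinates in $\frac1\alpha\mathbb Z$ form the set $\mathfrak P^n_\alpha$. We write $\mathrm{ASEP}(c)=\min\{c\cdot x\mid x\in\mathfrak P^n\}$, and $\mathrm{ATSP}(c)$ for the cost of an optimal tour.

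**Theorem 1** (Few cycle covers suffice)**.** *There are absolute constants $C,\gamma>0$ with the following property. For all $n\ge3$, all integers $\alpha\ge1$ and all nonnegative metric costs $c$, there are cycle covers $y^1,\dots,y^\alpha$, not necessarily distinct or arc-disjoint, such that*

$$z=\frac1\alpha\sum_{i=1}^\alpha y^i\in\mathfrak P^n_\alpha\qquad\text{and}\qquad c\cdot z\le(1+C\alpha^{-\gamma})\,\mathrm{ASEP}(c).$$

*For rational $c$, they can be computed deterministically in time polynomial in $\alpha$ and the input size.*

We use three known results.

- **(T)** For metric $c$, a tour $H$ with $c\cdot H\le15\,\mathrm{ASEP}(c)$ can be computed in polynomial time [20]. Any other constant would do.
- **(M)** Suppose that a node $v$ of a multidigraph has equal in-degree and out-degree, and that any two other nodes are joined by $k$ arc-disjoint paths in each direction. Then for every arc $vw$ there is an arc $uv$ such that replacing these two arcs by $uw$ preserves the latter property [14].
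- **(N)** The cuts of value less than twice the minimum in a connected weighted undirected graph can be listed in polynomial time [15].

**Lemma 1.** *Let $c$ be metric, and let $F\ge0$ be an integral circulation with $d_F(S)\ge2\alpha$ for every cut $S$. Then there are $\alpha$ cycle covers whose average lies in $\mathfrak P^n$ and whose total cost is at most $c\cdot F$.*

*Proof.* The multidigraph $F$ is $\alpha$-arc-connected. While some node $v$ has in-degree above $\alpha$, apply (M) at $v$ and delete a loop if one arises. The cost does not increase. The multidigraph stays $\alpha$-arc-connected, because every cut other than $\{v\}$ and its complement separates two nodes different from $v$. We end with an $\alpha$-regular multidigraph, which is a sum of $\alpha$ cycle covers by König's theorem. □

Let $\mathrm{Gap}_n$ be the supremum of $\mathrm{ATSP}(c)/\mathrm{ASEP}(c)$ over metric costs with $\mathrm{ASEP}(c)>0$. Define

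$$\mathrm{Gap}_{n,\alpha}=\max_{z\in\mathfrak P^n_\alpha}\ \sup\Big\{\frac{\mathrm{ATSP}(c)}{c\cdot z}\ \Big|\ c\text{ metric},\ c\cdot z>0\Big\}.$$

This quantity can be computed by enumerating $\alpha$-tuples of cycle covers as in [17], with two changes. The extremality test is omitted, and so are the constraints of the auxiliary linear program that force $z$ to be optimal.

**Corollary 1.** *For all $n\ge3$ and $\alpha\ge1$,*

$$\mathrm{Gap}_{n,\alpha}\le\mathrm{Gap}_n\le(1+C\alpha^{-\gamma})\,\mathrm{Gap}_{n,\alpha}.$$

*Proof.* The first inequality follows from $c\cdot z\ge\mathrm{ASEP}(c)$, and the second from Theorem 1. □

In particular, if the gap exceeds $2+\varepsilon$, then a ratio above 2 is attained by an average of $\mathrm{poly}(1/\varepsilon)$ cycle covers.

**Corollary 2.** *Given a strongly connected digraph with nonnegative rational costs, a $k$-arc-connected Eulerian spanning multi-subgraph of cost at most $1+Ck^{-\gamma}$ times the optimum can be computed in time polynomial in $k$ and the input size.*

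*Proof.* We may assume $n\ge3$. Let $c$ be the shortest-path metric. By Lemma 1, the optimum is at least $k\,\mathrm{ASEP}(c)$. Apply Theorem 1 with $\alpha=k$, and replace every arc by a shortest path. □

**Remark 1.** The exponent $\gamma$ cannot exceed 1. Join two nodes by three internally disjoint undirected paths with $\ell$ unit edges each, and let $c$ be the shortest-path metric. Taking every edge in both directions and applying Lemma 1 gives $\mathrm{ASEP}(c)\le3\ell$.

Let $\alpha$ be odd and $z\in\mathfrak P^n_\alpha$. Routing $\alpha z$ along shortest paths gives an undirected multigraph with even degrees and all cuts at least $2\alpha$. On each of the three paths the multiplicities have equal parity, and at most one is below $\alpha$. On at least one path they are even. Hence $\alpha\,c\cdot z\ge(3\alpha+1)(\ell-1)$, and no factor below $1+\frac1{3\alpha}$ holds for all $n$.

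## 2.2 Rounding of net flows

**Definition 1** (Decomposition, copy)**.** A *decomposition* of $w\ge0$ is a tuple of nonnegative *parts* $w^1,\dots,w^N$ with sum $w$. A *$\tau$-copy* of it on a family $\mathcal T$ of cuts is a sum $f=f^1+\dots+f^N$ of nonnegative vectors such that $\operatorname{supp}f^i\subseteq\operatorname{supp}w^i$ for all $i$ and

$$\sum_i\big|\Delta_{f^i}(T)-\Delta_{w^i}(T)\big|\le\tau\qquad\text{for all }T\in\mathcal T.$$

For such a copy, any set $J$ of parts and any $T\in\mathcal T$, we have

$$\sum_{i\in J}d_{f^i}(T)\ \ge\ \sum_{i\in J}|\Delta_{w^i}(T)|-\tau.\tag{1}$$

Two decompositions $(w^i)$ and $(\tilde w^j)$ of $w$ have a *common refinement* with parts $w^i_e\tilde w^j_e/w_e$, where $0/0=0$. By adding up parts, a $\tau$-copy of the refinement is a $\tau$-copy of both decompositions. Guarantees for several decompositions can therefore be combined, at the price of multiplying the numbers of parts.

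**Lemma 2** (Rounding)**.** *Let a circulation $x$ be decomposed into $N$ parts, let $H$ be a tour, and let $s\ge1$ be an integer. One can compute an integral circulation $F$ and a vector $f$ with*

$$F\ge sf\qquad\text{and}\qquad c\cdot F\le s\,c\cdot x+2N\,c\cdot H,$$

*such that, for every $q$, the vector $f$ is an $(Nq/s)$-copy on the cuts $T$ with $d_H(T)\le q$.*

*Proof.* Let $H$ visit $v_1,\dots,v_n$ in this order, and put $P_j=\{v_1,\dots,v_j\}$ for $j<n$. Up to the signs of its columns, the matrix of the forms $y\mapsto\Delta_y(P_j)$ has consecutive ones in every column. It is thus totally unimodular. For each part $x^i$, we can therefore find an integral $y^i$ such that

- $\lfloor sx^i\rfloor\le y^i\le\lceil sx^i\rceil$ and $c\cdot y^i\le s\,c\cdot x^i$;
- $|\Delta_{y^i}(P_j)-s\Delta_{x^i}(P_j)|\le1$ for all $j$.

Put $f^i=y^i/s$. Up to a constant, the indicator function of $T$ is a signed sum of at most $d_H(T)$ indicator functions of prefixes. This gives the copy property.

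Since $x$ is a circulation, $y=\sum_iy^i$ satisfies $|\Delta_y(P_j)|\le N$. Obtain $F$ from $y$ by adding $N+\Delta_y(P_j)$ copies of $v_jv_{j+1}$ for each $j<n$, and $N$ copies of $v_nv_1$. Every prefix now has net inflow zero, so $F$ is a circulation. Each arc of $H$ was added between $0$ and $2N$ times. □

# 3 Laminar families

In this section we find decompositions whose copies cross every member of a laminar family $\mathcal L$ of cuts. Light cuts are preserved almost exactly, while for heavy cuts a constant fraction will be enough. We view $\mathcal L\cup\{V\}$ as a tree rooted at $V$. The *apex* of an arc is the smallest set of this tree that contains both ends of the arc.

## 3.1 Light cuts

**Lemma 3.** *Let $0<\beta\le Q$, and suppose that $d_w(S)\le Q$ for all $S\in\mathcal L$. Then $w$ has a decomposition into $O((Q/\beta)^4)$ parts such that every $\tau$-copy $f$ on $\mathcal L$ satisfies, for all $S\in\mathcal L$,*

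$$f(\delta^-(S))\ge w(\delta^-(S))-\beta-\tau,\qquad f(\delta^+(S))\ge w(\delta^+(S))-\beta-\tau .$$

*Proof.* We label the arcs so that almost every arc of $\delta(S)$ reveals its direction through its label.

*Regions.* Partition the tree into regions from the top down, starting with the top $V$. The region with top $T$ consists of $T$ and all descendants $S$ with $w(\delta(S)\cap\delta(T))\ge\beta/2$. This is a subtree with at most $2Q/\beta$ leaves. Children of its sets that lie outside it are its *exits*, and each exit is the top of a new region.

Cut every region below its branching nodes into at most $4Q/\beta$ paths, called *branches*, and number the branches within the region. If $S$ lies on one branch, then any other branch of the region consists either only of subsets of $S$ or only of sets not contained in $S$.

*Colors.* Give each exit $T$ one of $k=\lceil4Q/\beta\rceil$ colors $\chi(T)\in\{1,\dots,k\}$. We require that the arcs between $T$ and equally colored exits of the same region weigh at most $2Q/k\le\beta/2$. If an exit violates this, move it to a color for which this weight is at most $Q/k$. Each move lowers the total monochromatic weight by at least $Q/k$, so the process ends.

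*Labels.* The *home* of an arc is the region of its apex. For an end $u$ of the arc, let $\nu(u)$ be the smallest set of the home that contains $u$. Let $\chi(u)$ be the color of the exit of the home that contains $u$, or $0$ if there is none. The label of $uv$ records:

- the parity of the depth of its home in the tree of regions;
- the numbers of the branches of $\nu(u)$ and $\nu(v)$, and whether $\nu(v)\subsetneq\nu(u)$;
- the colors $\chi(u)$ and $\chi(v)$.

The parts $w^i$ are the restrictions of $w$ to the label classes.

*Analysis.* Let $S\in\mathcal L$ lie in the region $R$ with top $T$, and let $R'$ be the parent region, with top $T'$. An arc of $\delta(S)$ has home $R$, has home $R'$, or lies in $\delta(T)\cap\delta(T')$. Discard the arcs of the third kind, and those with home $R'$ whose ends both have color $\chi(T)$. The discarded weight is at most $\beta$.

Two remaining arcs with the same label have the same home, by parity. We claim that they cross $S$ in the same direction. If the home is $R'$, the end in $S$ is the only end of color $\chi(T)$. If the home is $R$, an end $u$ lies in $S$ exactly when $\nu(u)\subseteq S$. The branch numbers then determine the direction, unless $\nu$ places both ends on the branch of $S$. In that case the inclusion bit determines it.

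It follows that $\sum_i\min\{w^i(\delta^+(S)),w^i(\delta^-(S))\}\le\beta$. Therefore

$$f(\delta^-(S))\ge\sum_i\max\{\Delta_{f^i}(S),0\}\ge\sum_i\max\{\Delta_{w^i}(S),0\}-\tau\ge w(\delta^-(S))-\beta-\tau .$$

The argument for $\delta^+(S)$ is symmetric. □

## 3.2 Heavy cuts

When the cuts have unbounded weight, we prevent cancellation with the following lemma, which is proved in Appendix A.

**Lemma 4** (Planks)**.** *Let $A\in\{0,\pm1\}^{I\times E}$, let $E_i$ be the support of row $i$, and let $w\ge0$ and $B>0$. Suppose that $w(\bigcup_{i\in J}E_i)\ge B|J|$ for all $J\subseteq I$. Then there are $\sigma,\sigma'\in[-1,1]^E$ such that, for every $i\in I$,*

$$\max\Big\{\Big|\sum_eA_{ie}w_e\sigma_e\Big|,\ \Big|\sum_eA_{ie}w_e\sigma'_e\Big|\Big\}\ge B/8 .$$

*They can be computed in time polynomial in the input size and $w(E)/B$.*

**Lemma 5.** *Suppose that $d_w(S)\ge M>0$ for all $S\in\mathcal L$. Then $w$ has a decomposition into 16 parts such that every $\tau$-copy $f$ on $\mathcal L$ satisfies $d_f(S)\ge M/768-\tau$ for all $S\in\mathcal L$.*

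*Proof.* *Paths.* Partition the tree into paths from the top down, with $V$ as a path by itself. Any other path $P$, with top $T$, continues from its current set to a child $D$ that maximizes $w(\delta(D)\cap\delta(T))$, until it reaches a leaf. Children of sets of $P$ that are not on $P$ are its *exits*, and they are the tops of new paths.

The *home* of an arc is now the path of its apex. For $S$ on $P$, an arc of $\delta(S)$ either has home $P$ or lies in $\delta(T)$. In the second case we call it *external*. For each path $P\ne\{V\}$, let $S_P$ be the lowest set on $P$ whose external arcs weigh at least $M/3$, and let $\mu$ be their weight.

Any two exits inside $S_P$ together carry at most $3\mu/4$ of this weight. Indeed, each exit carries no more than its sibling on $P$. So the higher of the two carries some $a\le\mu/2$, and the other carries at most $(\mu-a)/2$.

*Bits.* Give the paths bits from the top down, starting with an arbitrary bit for $\{V\}$. When $P$ is reached, the homes of its external arcs already have bits. For $\xi\in\{0,1\}$, consider the external arcs of $S_P$ whose home has bit $\xi$.

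For at least one $\xi$, these arcs weigh at least $\mu/8\ge M/24$, even after removing those that have an end in any one exit of $P$. Otherwise less than $\mu/4$ would remain outside some two exits. Call this arc set $E_P$, and give $P$ the bit $1-\xi$. Then $E_P$ consists of *all* arcs of $\delta(S_P)$ whose home has bit $\xi$.

*The hypothesis of Lemma 4.* Let $J$ be a set of paths other than $\{V\}$. In the inclusion forest of $\{S_P\mid P\in J\}$, at least $|J|/2$ sets have at most one child. If $S_P$ is such a set, its child, if any, lies inside an exit of $P$. Hence arcs of $E_P$ of weight at least $M/24$ have an end that lies in $S_P$ and not in the child.

These node sets are disjoint for different $P$, and an arc has two ends. Thus $w(\bigcup_{P\in J}E_P)\ge M|J|/96$. Apply Lemma 4 with $B=M/96$, where row $P$ has the entry $+1$ on arcs of $E_P$ entering $S_P$ and $-1$ on those leaving it.

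*The decomposition.* Call an arc *inward* if the smallest set of its home that contains the head is properly contained in the smallest one that contains the tail. Take the common refinement of four decompositions into two parts:

- by the bit of the home;
- into inward arcs and other arcs;
- into $w_e(1\pm\sigma_e)/2$;
- into $w_e(1\pm\sigma'_e)/2$.

Let $S\in\mathcal L$ lie on $P$. Suppose first that $S\subsetneq S_P$. Its external arcs weigh less than $M/3$, so its arcs with home $P$ weigh more than $2M/3$. Among the latter, exactly the entering ones are inward. The net inflows of the inward arcs and of the other arcs therefore differ by at least $M/3$, and (1) gives $d_f(S)\ge M/3-\tau$.

Suppose now that $S\supseteq S_P$. By Lemma 4, the parts with bit $\xi$ satisfy $\sum_i|\Delta_{w^i}(S_P)|\ge B/8$. Every arc in the support of these parts that crosses $S_P$ belongs to $E_P\subseteq\delta(S)$. So (1) gives $d_f(S)\ge M/768-\tau$. □

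# 4 Near-minimum cuts

Near-minimum cuts need not be laminar. We describe them by ordered partitions and then reduce to the laminar case.

**Definition 2** (Necklace, system)**.** A *necklace* is a cut $Z$ with an ordered partition into nonempty *beads* $Z_1,\dots,Z_\ell$. Its *segments* are the unions of one or more consecutive beads. A *system* is a family of necklaces in which any two are disjoint, or one lies inside a single bead of the other.

**Lemma 6** (Structure of near-minimum cuts)**.** *Let $g\ge0$ satisfy $d_g(S)\ge1$ for every cut $S$. Fix $v_0\in V$ and $0<\eta\le1/25$. One can compute at most 72 systems such that:*

*i. every cut $S\not\ni v_0$ with $d_g(S)\le1+\eta$ is a segment in one of them;*

*ii. every segment $S$ satisfies $d_g(S)\le1+8\eta$.*

The proof is given in Appendix A.

Given a system, order $V$ so that the beads of each necklace are consecutive intervals, in their given order. Such an order is built recursively from the outermost necklaces. It splits any $x\ge0$ into a rightward part $x^R$ and a leftward part $x^L$. We also note that if a laminar family of segments is chosen in every necklace, then the union of these families is laminar.

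**Proposition 1** (Light segments)**.** *Suppose that all segments of a system satisfy $1\le d_g(S)\le1+\theta\le2$, and that $0\le x\le Qg$ with $Q\ge1$. For $0<\beta\le1$, there is a decomposition of $x$ into $O((Q/\beta)^8)$ parts such that every $\tau$-copy $f$ on the segments satisfies*

$$d_f(S)\ge d_x(S)-4(\beta+\tau)-2Q\theta\qquad\text{for every segment }S.$$

*Proof.* The beads and prefixes of all necklaces form one laminar family, and the suffixes form another. For each of $x^R$ and $x^L$, apply Lemma 3 to both families with the bound $2Q$, and take the common refinement. If $S$ belongs to one of the two families, the claim follows by adding four inequalities of Lemma 3.

Otherwise $S=Z_a\cup\dots\cup Z_b$ with $1<a<b<\ell$. Consider the rightward arcs entering $Z_a$, the leftward arcs leaving $Z_a$, the rightward arcs leaving $Z_b$, and the leftward arcs entering $Z_b$. These are four disjoint subsets of $\delta(S)$, and on each of them $f$ loses at most $\beta+\tau$ against $x$.

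Together they contain all arcs between $Z_{a-1}$ and $Z_a$, and all arcs between $Z_b$ and $Z_{b+1}$. The $g$-weight between two consecutive beads $X,Y$ is

$$\tfrac12\big(d_g(X)+d_g(Y)-d_g(X\cup Y)\big)\ge\tfrac12(1-\theta).$$

So the other arcs of $\delta(S)$ have $g$-weight at most $2\theta$, and $x$-weight at most $2Q\theta$. □

**Proposition 2** (Heavy segments)**.** *Let $K=10^5$. For every system, every $x\ge0$ and every $m\ge1$, there is a decomposition of $x$ into $O(1)$ parts such that every 1-copy $f$ on the segments satisfies $d_f(S)\ge m$ for all segments $S$ with $d_x(S)\ge Km$.*

*Proof.* We decompose $w=x^R$ so as to cover the segments with $d_w(S)\ge Km/2$. The vector $x^L$ is treated in the same way, with the order reversed. From now on $f$ denotes a 1-copy of the decomposition of $w$, so it is supported on rightward arcs.

In a necklace, call $0,\dots,\ell$ the *points*, and write $[a,b]=Z_{a+1}\cup\dots\cup Z_b$. Define the height $\psi(p)=-\Delta_w([0,p])$, so that $\Delta_w([a,b])=\psi(a)-\psi(b)$. The function $D(a,b)=D(b,a)=d_w([a,b])$ is a pseudometric on the points. A rightward arc that enters $[a,p]$ also enters $[a,b]$ whenever $a<p\le b$. Hence

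$$d_f([a,b])\ \ge\ f(\delta^-([a,p]))\ =\ \tfrac12\big(d_f([a,p])+\Delta_f([a,p])\big)\ \ge\ \Delta_f([a,p]).\tag{2}$$

*Classes.* For $\varphi\in\{0,4m\}$, let the *level* of $p$ be $\lfloor(\psi(p)-\varphi)/(8m)\rfloor$. Call two points *$\varphi$-equivalent* if they have the same level and no point between them has a lower level. This is an equivalence relation.

Different classes do not interleave. Indeed, suppose that $a<a'<p<p'$, with $a$ equivalent to $p$ and $a'$ equivalent to $p'$. Then neither of the two levels is below the other, and all four points are equivalent.

*Laminar families.* Put $M=18432\,m$. Cut each class greedily, from left to right, into maximal runs $B_1,B_2,\dots$ of $D$-diameter less than $M$. Let $p_j$ be the first point of $B_j$. If $B_{j+1}$ exists, choose $q_j\in B_j$ with $D(q_j,p_{j+1})\ge M$, which is possible by maximality.

For $a\in B_j$, consider the segments

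$$[a,p_{j+1}],\qquad[a,q_{j+1}],\qquad[a,p_{j+2}],$$

whenever they are defined and have $d_w\ge M/2$. Fix $\varphi$, the parity of $j$, and one of the three types. The resulting segments form a laminar family. Within one class they are nested if they have the same $j$ and disjoint otherwise, and different classes do not interleave. Taking the union over all necklaces, we obtain 12 laminar families. Apply Lemma 5 to each of them, and take the common refinement.

*Analysis.* Let $S=[a,b]$ satisfy $D(a,b)\ge Km/2\ge2M$. If $|\psi(a)-\psi(b)|\ge2m$, then $d_f(S)\ge2m-1\ge m$. If $\psi(p)\le\psi(a)-2m$ for some $a<p\le b$, the same bound follows from (2).

In the remaining case, $\psi(a)$, $\psi(b)$ and $\min_{a\le p\le b}\psi(p)$ lie in an open interval of length $4m$. Such an interval contains at most one multiple of $4m$. Hence $a$ and $b$ are $\varphi$-equivalent for some $\varphi$.

Let $a\in B_j$. The point $b$ lies in a later run. If $b\in B_{j+1}$, then $D(a,p_{j+1})\ge M$. Otherwise $b\ge p_{j+2}$, and one of $q_{j+1}$ and $p_{j+2}$ is at distance at least $M/2$ from $a$. In both cases, one of the 12 families contains a segment $T=[a,p]$ with $p\le b$.

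Lemma 5 gives $d_f(T)\ge M/1536-1=12m-1$. Since $a$ and $p$ have the same level, $\Delta_f(T)\ge-8m-1$. By (2), $d_f(S)\ge2m-1\ge m$. □

# 5 Rounding algorithm

We can now prove Theorem 1. Let $x$ be an optimal solution of the ASEP, so that $d_x(S)\ge2$ for every cut, and let $H$ be the tour from (T). The algorithm has two phases. The first secures the cuts that are light in $x$ and accounts for almost all of the cost. The second secures the heavy cuts.

**Parameters.** For an integer $m\ge2$, put

$$\varepsilon=\frac1{m^2},\quad Q=\frac3\varepsilon,\quad\eta=\frac{\varepsilon}{16Q},\quad\beta=\frac\varepsilon8,\quad h=\lceil\varepsilon\alpha\rceil,\quad s=\Big\lfloor\frac{\varepsilon\eta\alpha}{m}\Big\rfloor .$$

Let $N$ bound the number of parts in a common refinement of 72 decompositions from Proposition 1, or of 72 decompositions from Proposition 2. Then $N\le m^{O(1)}$. So there is an absolute constant $C_1$ such that $\alpha\ge m^{C_1}$ implies

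$$s\ge16QN/\varepsilon .\tag{3}$$

If $\alpha<2^{C_1}$, we output $\alpha$ copies of $H$, which is covered by the choice of $C$. Otherwise we take $m=\lfloor\alpha^{1/C_1}\rfloor$. Note that $sm\le\eta h$ and $h\le2\varepsilon\alpha$.

**One round.** A round starts from a vector $G\ge hH$ and a number $\lambda$ with $2h\le\lambda\le Qh$, such that $d_G(S)\ge\lambda$ for every cut. Call a cut *critical* if $d_G(S)\le(1+\eta)\lambda$. A cut that is not critical already satisfies

$$d_G(S)\ge\lambda+2\eta h\ge\lambda+2sm.\tag{4}$$

Apply Lemma 6 to $g=G/\lambda$. Every critical cut, or its complement, is a segment. Since $H\le Qg$, every segment $T$ has $d_H(T)\le2Q$.

Decompose $x$ for each of the systems, by Proposition 1 in the first phase and by Proposition 2 in the second. Apply Lemma 2 to the common refinement. By (3), we obtain an integral circulation $F\ge sf$, where $f$ is an $(\varepsilon/8)$-copy on all segments, and

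$$c\cdot F\le s\,c\cdot x+30N\,c\cdot x\le(1+2\varepsilon)\,s\,c\cdot x.\tag{5}$$

The round adds $F$ to $G$.

**First phase.** Start from $G_0=hH+hx$ and perform $t_1=\lceil\alpha/s\rceil$ rounds. The fractional term $hx$ is virtual and will be removed. We claim that after $t$ rounds every cut satisfies

$$d_{G_t}(S)\ge\lambda_t:=4h+2(1-\varepsilon)st .$$

This holds for $t=0$. For $t<t_1$ we have $\lambda_t\le4h+2\alpha\le Qh$, so a round can be run with $\lambda=\lambda_t$. Moreover $x\le G_t/h\le Qg$. Proposition 1, with $\theta=8\eta$ and $\tau=\varepsilon/8$, shows that every critical cut gains at least

$$s\big(2-4(\beta+\tau)-16Q\eta\big)=2(1-\varepsilon)s .$$

The other cuts are covered by (4), which proves the claim.

The vector $F^*=G_{t_1}-hx$ is an integral circulation with $F^*\ge hH$. By (5), it costs at most $(1+O(\varepsilon))\alpha\,c\cdot x$. Every cut with $d_x(S)<Km$ satisfies

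$$d_{F^*}(S)\ge2(1-\varepsilon)\alpha-hKm\ge2\alpha-2(K+1)\alpha/m .$$

Add $\lceil(K+1)\alpha/m\rceil$ copies of $H$ to $F^*$, and call the result $G'_0$. It costs at most $(1+O(1/m))\alpha\,c\cdot x$, and

$$d_{G_0'}(S)\ge2\alpha\qquad\text{whenever }d_x(S)<Km.\tag{6}$$

**Second phase.** Put $\lambda'_t=2h+smt$. Starting from $G'_0$, perform rounds with $\lambda=\lambda'_t$ as long as $\lambda'_t<2\alpha$. In this range $\lambda'_t\le Qh$. We claim that after $t$ rounds every cut satisfies

$$d_{G'_t}(S)\ge\min\{\lambda'_t,\,2\alpha\}.$$

This holds for $t=0$, because $G'_0\ge hH$. In a round, the cuts that are not critical are covered by (4). A critical cut of value below $2\alpha$ has $d_x(S)\ge Km$ by (6), so it gains at least $sm$ by Proposition 2. This proves the claim.

There are at most $\lceil2\alpha/(sm)\rceil\le3\alpha/(sm)$ rounds in this phase. By (5), their total cost is $O(\alpha/m)\,c\cdot x$.

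**Conclusion of the proof.** We have built an integral circulation in which every cut has value at least $2\alpha$, and whose cost is at most $(1+O(1/m))\,\alpha\,\mathrm{ASEP}(c)$. Lemma 1 turns it into the required cycle covers. Since $m\ge\frac12\alpha^{1/C_1}$, the bound holds with $\gamma=1/C_1$.

The numbers of rounds and of parts are $O(\alpha)$. The critical cuts are listed by (N), and Lemma 2 solves one linear program per part. The recoloring in Lemma 3 and the algorithm of Lemma 4 take polynomially many steps, because $x(E)=n$ and the parameters $Q$ and $B$ are at least 1. The final multidigraph has $O(\alpha n)$ arcs, and each application of (M) can be found by maximum flow computations. So the running time is polynomial in $\alpha$ and the input size. □

# 6 Conclusions and future work

We have shown that, for metric costs, averages of $\alpha$ cycle covers approximate the subtour relaxation of the ATSP within a factor $1+O(\alpha^{-\gamma})$, uniformly in the number of nodes. The restriction to tuples of cycle covers proposed in [17] thus loses arbitrarily little once $\alpha$ is a large constant and all feasible points are allowed.

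Two questions remain. The first is whether the error is $O(1/\alpha)$, as in the undirected case and as Remark 1 permits. The second is whether Corollary 1 survives when only vertices that are optimal for the given costs are admitted.

# Appendix A Omitted Proofs

*Proof of Lemma 4.* We may assume that every $e$ lies in some $E_i$. For weights $\pi_i\ge1$, define

$$W_e=\sum_{i:\,e\in E_i}\pi_i,\qquad\kappa_i=\sum_{e\in E_i}\frac{w_e\pi_i}{W_e},\qquad\Phi=\sum_ew_e\log_2W_e-B\sum_i\log_2\pi_i .$$

We have $\Phi\ge0$, because the hypothesis gives

$$\sum_ew_e\max_{i:\,e\in E_i}\log_2\pi_i=\int_0^\infty w\Big(\bigcup_{i:\,\log_2\pi_i>t}E_i\Big)\,dt\ \ge\ B\sum_i\log_2\pi_i .$$

Start from $\pi\equiv1$, and double $\pi_i$ whenever $\kappa_i<B/2$. A doubling raises the first sum in $\Phi$ by at most $\kappa_i/\ln2$, so it lowers $\Phi$ by at least $B/4$. After at most $4w(E)\log_2|I|/B$ steps, we have $\kappa_i\ge B/2$ for all $i$.

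For $u\in\{0,\pm1\}^I$, put

$$\sigma_e=\sum_i\frac{u_i\pi_iA_{ie}}{W_e}\in[-1,1],\qquad t_i=\sum_eA_{ie}w_e\sigma_e,\qquad\Psi=\sum_ew_eW_e\sigma_e^2 .$$

Reversing a sign $u_i\ne0$ changes $\Psi$ by $4\pi_i(\kappa_i-u_it_i)$. This is at least $\pi_iB$ if $u_it_i<B/4$.

Let $\Lambda=8|I|w(E)/B$ and $I_j=\{i\mid\Lambda^j\le\pi_i<\Lambda^{j+1}\}$. Start from $u=0$, and process the even indices $j$ in decreasing order. For each of them, set $u_i=1$ on $I_j$, and then reverse any $u_i$ with $i\in I_j$ and $u_it_i<B/4$, until none is left.

While only $I_j$ changes, $\Psi$ varies by at most $4|I|w(E)\Lambda^{j+1}$. So there are at most $\Lambda^2/2$ reversals for $I_j$. For $i\in I_j$, all blocks processed later have weights below $\pi_i/\Lambda$. They change $\sigma_e$ by at most $|I|/\Lambda$ for $e\in E_i$, and hence $t_i$ by at most $B/8$. At the end, $|t_i|\ge B/8$ for all $i$ in even blocks. The odd blocks give $\sigma'$ in the same way. □

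*Proof of Lemma 6.* Write $\operatorname{ex}(S)=d_g(S)-1$, which is nonnegative on cuts. Let $\mathcal N$ be the family of cuts $S\not\ni v_0$ with $\operatorname{ex}(S)\le\eta$. Two sets *cross* if they intersect and neither contains the other. For nonempty $X,Y\subseteq V\setminus\{v_0\}$, submodularity and posimodularity of $d_g$ give:

- if $X\cap Y\neq\emptyset$, then $X\cap Y$ and $X\cup Y$ have excess at most $\operatorname{ex}(X)+\operatorname{ex}(Y)$;
- if $X\setminus Y$ and $Y\setminus X$ are both nonempty, then they satisfy the same bound.

*Step 1: splits.* Let $\theta<1/5$, and let $Z$ be a cut with $\operatorname{ex}(Z)\le\theta$. A *$\theta$-split* of $Z$ is a partition of $Z$ into two nonempty *sides* of excess at most $\theta$.

The weight between a side $A$ and $V\setminus Z$ is

$$\tfrac12\big(d_g(A)+d_g(Z)-d_g(Z\setminus A)\big)\ge\tfrac12\big(d_g(Z)-\theta\big)>\tfrac13d_g(Z).$$

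So no three sides are pairwise disjoint.

The weight between the two sides of a split is at most $\frac12+\theta$. If two splits divided $Z$ into four nonempty sets, the cut values of these sets would sum to at most $d_g(Z)+4(\frac12+\theta)\le3+5\theta<4$. This is impossible. Hence the splits are the edges of a tree, by the usual representation of a cross-free family. As no three sides are disjoint, this tree is a path. In other words, *the $\theta$-splits of $Z$ are exactly the prefix–suffix pairs of one ordered partition of $Z$.*

We record three consequences.

**(a)** At most two pairwise disjoint members of $\mathcal N$ cross a given $X\in\mathcal N$. Indeed, their intersections with $X$ are disjoint sides of $2\eta$-splits of $X$.

**(b)** In any nonempty family of members of $\mathcal N$ crossing $X\in\mathcal N$, there are $W',W''$ such that every member lies in $X\cup W'$ or in $X\cup W''$. Indeed, the differences $W\setminus X$ are sides of $2\eta$-splits of $V\setminus X$, and we can take a longest prefix and a longest suffix among them.

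**(c)** Let $Z\not\ni v_0$, let $A$ be a side of a $\theta'$-split of $Z$, and let $X\in\mathcal N$ be a subset of $Z$ that meets both sides. Then each of $A\setminus X$ and $A\cup X$ is empty, equal to $Z$, or a side of a $(\theta'+\eta)$-split. This follows from the two excess inequalities, applied to $X$ and each side.

*Step 2: layers.* Consider the graph on $\mathcal N$ in which crossing sets are adjacent. In each component, choose an inclusion-maximal set $S_0$, and let *layer $j$* consist of the sets at distance $j$ from $S_0$. We claim:

**(d)** No set of layer $i$ is contained in a set $W$ of a layer $j>i$ of the same component.

Suppose otherwise, and take a shortest path $S_0,\dots,S_i$ with $S_i\subseteq W$. Since $S_0\not\subseteq W$, there is a last $S_t$ that is not contained in $W$. It crosses $S_{t+1}\subseteq W$, so it crosses $W$. Then $j\le t+1\le i$, a contradiction.

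*Step 3: containers.* Fix a layer. Let $\mathcal M$ be the family of its inclusion-maximal sets, so that distinct intersecting members of $\mathcal M$ cross. Let $\mathcal I$ be a maximal subfamily of pairwise disjoint members of $\mathcal M$.

For $X\in\mathcal I$, apply (b) to the members of $\mathcal M$ that cross $X$, and call $X\cup W'$ and $X\cup W''$ the *containers* of $X$. If no member crosses $X$, its only container is $X$. Containers have excess at most $2\eta$, and every set of the layer lies in one. Assign each set of the layer to a container that contains it.

By (b), the members of $\mathcal M$ that meet $X\cup W'\cup W''$ are covered by at most nine members. By (a), these nine meet at most 18 members of $\mathcal I$. If a container of $X'$ meets a container of $X$, then $X'$ is one of these 18. So a container meets at most 35 others. We can therefore color the containers of the layer with 36 colors, so that containers of equal color are disjoint.

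*Step 4: necklaces.* The container $S_0$ of layer 0 becomes a necklace with one bead. Now let $S$ lie in layer $j\ge1$ and be assigned to the container $Z$. Choose $S'$ in layer $j-1$ that crosses $S$. We find a $3\eta$-split of $Z$ such that $S$ meets both sides.

If $S'\not\subseteq Z$, then $S'$ crosses $Z$, and $\{Z\cap S',Z\setminus S'\}$ is such a split.

If $S'\subseteq Z$, then (d) forces $Z=X\cup W$ for crossing sets $X,W$ of layer $j$, with $S'$ contained in neither. So $S'$ meets both sides of the $2\eta$-split $\{X,W\setminus X\}$. The set $S$ meets $S'$, and it also meets $X\setminus S'$ or $Z\setminus(X\cup S')$. By (c), the one that it meets is a side of the required split.

Let $A$ be a side of this split. By (c), each of $A\setminus S$ and $A\cup S$ is empty, equal to $Z$, or a side of a $4\eta$-split. These two sets are nested, and their difference is $S$.

Take the ordered partition of $Z$ from Step 1 with $\theta=4\eta$. Keep only the splits obtained in this way from sets assigned to $Z$. This defines a necklace on $Z$ in which every assigned set is a segment, which proves (i). Each segment is $Z$, a side of a $4\eta$-split, or the intersection of two such sides, which proves (ii). Moreover, every bead is a Boolean combination of sets from layers at most $j$ of the same component.

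*Step 5: systems.* Group the necklaces of all components by color and by the parity of the layer. This gives at most 72 groups, and we show that each is a system. Say that $X$ *divides* $Y$ if $Y$ meets both $X$ and its complement. If no set of the layers up to that of $Z$, in the component of $Z$, divides a container $Z'$, then $Z'$ is disjoint from $Z$ or lies in a single bead of $Z$.

Necklaces of one group that belong to the same layer of the same component are disjoint.

Next, let $Z$ and $Z'$ belong to layers $j$ and $j'\ge j+2$ of one component. A set of a layer at most $j$ does not cross a set of layer $j'$, and by (d) it is not contained in one. So it divides no set of layer $j'$. It does not divide $Z'$ either, since $Z'$ is one such set or the union of two intersecting ones.

Finally, let $\mathcal C$ and $\mathcal C'$ be different components, and suppose that some $X\in\mathcal C$ divides $\bigcup\mathcal C'$. As $\mathcal C'$ is connected, $X$ divides some $X'\in\mathcal C'$. The two sets do not cross, so $X\subsetneq X'$. Any set of $\mathcal C$ that crosses $X$ also divides $X'$. By connectivity, all sets of $\mathcal C$ are therefore proper subsets of $X'$. This cannot also happen with the roles of $\mathcal C$ and $\mathcal C'$ exchanged. Hence the union of one of the two components is divided by no set of the other, and the same is true of its containers. □
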